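# Counterfactual Identifiability without Graph Identifiability: A Complete Criterion for Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual counterfactual is the outcome that an observed unit would have had under another treatment. Han et al. (2026) proved that, in a fully observed additive noise model (ANM), this outcome is identifiable when the whole causal graph is. We replace that hypothesis by a necessary and sufficient graphical condition. Call an edge *disputed* if two Markov equivalent graphs orient it differently. The two graphs give the same counterfactual state for every regular distribution that both can generate if and only if no disputed edge touches the treatment and the disputed edges among its descendants form a forest. The mechanisms need only be continuous, and no moments are required. For a single outcome, we decide identifiability from the Markov equivalence class. Beyond the known condition for causal effects, the only obstruction is an undirected triangle between treatment and outcome. Finally, ANMs on $d$ variables can agree on the observational distribution and on every intervention on the treatment, yet give $\exp(d\log d-O(d))$ different counterfactual outcomes. This rate is optimal.

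## 1 Introduction

Counterfactual prediction starts from one individual's observations and asks how they would have changed under a different treatment. The answer is computed from a structural causal model (SCM), but the data determine only the distribution that the SCM induces. We therefore need to know which features of the SCM the answer depends on.

Existing guarantees for individual outcomes typically fix the causal structure. They cover monotone mechanisms on a given graph (Nasr-Esfahany et al., 2023) and triangular models with a shared causal order (Chen & Du, 2025; Tan et al., 2026). Han et al. (2026, Proposition 1) work with ANMs and require the graph to be identifiable. When it is not, they represent the uncertainty by a mixture with one point mass for each compatible graph. Their result does not say when different graphs contribute the same point.

Interventional distributions are determined by the parents of the treatment, and so are individual counterfactuals in linear models. We show that this fails for nonlinear ANMs, already with four variables and Gaussian noise. We then locate the failure exactly: it requires a cycle of unresolved edges downstream of the treatment.

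The difficulty is to prove that nothing else can go wrong. Markov equivalent graphs are joined by covered edge reversals (Chickering, 1995), but the intermediate graphs need not carry an ANM. Moreover, the classification of reversible additive noise edges by Zhang & Hyvärinen (2009) assumes three derivatives and positive noise densities. Our argument avoids that classification. We make three contributions.

1. We characterize the pairs of Markov equivalent graphs that always give the same counterfactual state (Theorem 1, Section 2). The case with no disputed edge is the proposition of Han et al., without its moment conditions.
2. We give a complete criterion for identifying a single counterfactual outcome from a Markov equivalence class (Theorem 2, Section 4.1).
3. We determine the largest possible number of counterfactual outcomes up to a factor $e^{O(d)}$ (Theorem 3, Section 4.2).

## 2 Problem Setup

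**Notations.** Let $\mathbf V=(V_1,\dots,V_d)$ be real random variables with law $P$. For $W\subseteq[d]$, let $S_W$ be the support of $\mathbf V_W$. The parents of node $i$ in a directed acyclic graph (DAG) $G$ are $\mathrm{pa}_G(i)$. The treatment is $T=V_j$ and the outcome is $Y=V_k$, with $k\ne j$.

**Assumption 1 (ANM).** Every model considered has a DAG $G$ and equations
$$V_i=f_i(\mathbf V_{\mathrm{pa}_G(i)})+U_i,\qquad i=1,\dots,d,$$
with mutually independent $U_i$ and with $f_i$ continuous on $S_{\mathrm{pa}_G(i)}$.

**Counterfactual prediction.** A query consists of a factual state $\mathbf v\in\operatorname{supp}P$ and a value $t$. Its counterfactual state $\mathbf v^t$ is the solution of
$$v^t_j=t,\qquad v_i^t-f_i(\mathbf v^t_{\mathrm{pa}_G(i)})=v_i-f_i(\mathbf v_{\mathrm{pa}_G(i)})\quad(i\neq j),\tag{1}$$
and $y^t=v^t_k$. The query is *supported at $i$* if $\mathbf v^t_{\mathrm{pa}_G(i)}\in S_{\mathrm{pa}_G(i)}$. This is the support condition of Han et al. A tilde marks the corresponding objects of a second model.

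**Disputed edges.** Two DAGs are Markov equivalent when they have the same skeleton and v-structures. All DAGs to which $P$ is faithful are Markov equivalent (Verma & Pearl, 1990). For Markov equivalent $G$ and $\tilde G$, an edge is *disputed* if they orient it differently. The disputed edges form an undirected graph $\Delta(G,\tilde G)$ on $[d]$.

At the endpoints of the relevant disputed edges, and only there, we need the following conditions.

**Definition 1.** An ANM is *regular at $i$* if

- (R1) $U_i$ has a Lebesgue density and its support is an interval;
- (R2) $S_{\mathrm{pa}_G(i)}$ is connected;
- (R3) the characteristic function of $V_i$ does not vanish identically on any open interval.

Condition (R1) allows Gaussian, Laplace, Gumbel, uniform, exponential and Cauchy noise. Condition (R2) is automatic if all noises have interval supports. Condition (R3) is the usual hypothesis for deconvolution. It holds for Student laws, and whenever $V_i$ has an exponential moment on at least one side.

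**Theorem 1 (Forest criterion, informal).** *Let $G$ and $\tilde G$ be Markov equivalent. Regular ANMs on $G$ and $\tilde G$ with the same observational law always give the same state $\mathbf v^t$ on supported queries if and only if*

- *(a) no disputed edge touches $T$, and*
- *(b) the disputed edges among the descendants of $T$ contain no cycle.*

Appendix A.1 gives the formal statement and its proof.

Suppose now that the graph is known only to lie in some family of Markov equivalent DAGs. Then $\mathbf v^t$ is identifiable for all regular models exactly when every pair in the family satisfies (a) and (b). In that case the population posterior of Han et al.,
$$\sum_G p_\Pi(G\mid P)\,\delta_{y^t_G},$$
is a single point mass for every prior $\Pi$ on these models, even if the graph posterior remains spread out.

## 3 Method

This section outlines the two halves of the proof.

### 3.1 Reversing a forest

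Reversing a covered edge $a\to b$ with common parents $W$ involves four conditional laws:
$$(a\mid W),\qquad(b\mid W,a),\qquad(a\mid W,b),\qquad(b\mid W).$$
We prove that if the first three have additive noise, so does the fourth. The two pairs of noises are then related by a bijection that does not depend on $\mathbf V_W$. Holding one pair fixed is therefore the same as holding the other fixed, and the reversal leaves counterfactuals unchanged.

Every tree of disputed edges has a leaf at which the two given models supply the first three laws. We reverse the edge at that leaf and continue by induction.

### 3.2 Deforming a cycle

Consider a connected component of $\Delta(G,\tilde G)$ with $n$ nodes. In a linear Gaussian model, the two standardized noise vectors on the component differ by an orthogonal matrix. This matrix has a degree of freedom for each disputed edge. Holding the noise variances fixed in both models costs at most $n-1$ of them. If the component contains a cycle, it has at least $n$ edges, so one degree of freedom remains. We let the treatment control it.

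## 4 Consequences

We address three questions. When does the equivalence class determine one outcome? How much uncertainty can remain otherwise? What do the assumptions exclude?

### 4.1 Counterfactual prediction from an equivalence class

A Markov equivalence class is represented by its completed partially directed graph (CPDAG) $\mathcal C$. A path is *semi-directed* if each of its edges is undirected or points forward. Define two sets:

- $A_{\mathcal C}$ consists of $k$ and all nodes with a semi-directed path to $k$ that avoids $j$;
- $D_{\mathcal C}$ consists of the nodes of $A_{\mathcal C}$ reached by a semi-directed path from $j$.

**Theorem 2 (Triangle criterion, informal).** *The outcome $y^t$ is determined by $P$ and $\mathcal C$, for all regular ANMs and supported queries, if and only if*

- *(a′) no undirected edge joins $j$ to $A_{\mathcal C}$, and*
- *(b′) $D_{\mathcal C}$ contains no triangle of undirected edges.*

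The formal statement and proof are in Appendix A.2. Among faithful ANMs, $P$ determines $\mathcal C$, so the theorem gives identification from $P$ alone. Condition (a′) is the criterion of Perković (2020) for identifying the interventional law of $Y$. Thus (b′) is exactly what individual counterfactuals require in addition.

For example, take $Z_1\to T\leftarrow Z_2$, and let $T$ be a parent of every node of a connected undirected chordal graph that contains $Y$. The interventional law of $Y$ is always identified. The individual outcome is identified for all regular models precisely when that graph is a tree.

### 4.2 Counterfactual uncertainty when the criterion fails

Let $T,U_1,U_2,U_3$ be independent standard Gaussians. Put $a(t)=\sin t/(\sqrt2-\cos t)$ and
$$X_1=U_1,\qquad X_2=a(T)X_1+U_2,\qquad Y=X_1\cos T+\big(X_2-a(T)X_1\big)\sin T+U_3 .$$
Given $T=t$, the vector $(X_1,X_2,Y)$ is centered Gaussian with covariance determinant $1$. Also $\operatorname{Var}(Y\mid T=t)=2$ and
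$$\det\operatorname{Cov}(X_2,Y\mid T=t)=1+a(t)^2+\big(a(t)\sin t-\cos t\big)^2=2 .$$
The successive conditional variances of $Y,X_2,X_1$ given $T$ are therefore the constants $2,1,\tfrac12$. So the law is also generated by an ANM with order $T,Y,X_2,X_1$. That model predicts $y^t=y$, whereas the first predicts
$$y^t=y+u_1(\cos t-\cos v_j)+u_2(\sin t-\sin v_j).$$
The treatment is a root in both models, so randomizing it cannot separate them.

In linear Gaussian models the parents of $T$ determine the total effect (Maathuis et al., 2009), which leaves at most $2^{d-2}+1$ outcomes. Nonlinear models allow far more, even after those parents are known.

**Theorem 3 (Number of outcomes).** *Let $d\ge6$ and $m=\lfloor(d-2)/4\rfloor$. There are $(m!)^4$ ANMs with Gaussian noise, real-analytic mechanisms and a common law of full support, such that $T$ is a root in all of them and their outcomes $y^t$ are pairwise distinct for almost every query. For any law of full support, each query has at most $d!$ outcomes.*

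Both bounds are $\exp(d\log d-O(d))$. The proof is in Appendix A.3.

### 4.3 Role of the modeling assumptions

**Connected support.** Condition (R2) cannot be dropped. Let $T$ be uniform on $\{-1,1\}$. Given $T$, let $(X,Y)$ be centered Gaussian with unit variances and correlation $T/2$. Both orders $T,X,Y$ and $T,Y,X$ give ANMs, with one disputed edge. Their outcomes are $y+(t-v_j)x/2$ and $y$.

**Faithfulness.** The sufficiency part of Theorem 1 does not assume faithfulness. An ANM of full support can be regarded as a model on a complete DAG, and all complete DAGs are Markov equivalent. The theorem therefore compares any two causal orders, with the inverted pairs as disputed edges.

## 5 Conclusion

The graph of an ANM need not be identifiable for its counterfactuals to be. Once the edges at the treatment are oriented, a forest of disputed edges downstream never affects the counterfactual state of a regular model, and every cycle there can.

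The criteria are complete as graphical criteria: when they fail, some law is non-identifiable, although a particular law may still identify its graph. For a single outcome we prove necessity for whole equivalence classes, and leave arbitrary subfamilies open. We also do not know whether (R1) and (R3) can be removed.

## Appendix A Proof

### A.1 Proof of Theorem 1

A *Gaussian pair* on $(G,\tilde G)$ consists of two ANMs on these graphs with the following properties. They have nondegenerate Gaussian noises and real-analytic mechanisms, they are regular at every node, and they induce the same law, which is faithful to both graphs. This law has full support, so every query is supported.

**Theorem 1 (Forest criterion).** *Let $G,\tilde G$ be Markov equivalent. Let $A\subseteq[d]\setminus\{j\}$ satisfy $\mathrm{pa}_G(i)\cup\mathrm{pa}_{\tilde G}(i)\subseteq A\cup\{j\}$ for all $i\in A$, and let $D$ be the set of $G$-descendants of $j$ in $A$. Consider the conditions*

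- *(a) no disputed edge joins $j$ to $A$;*
- *(b) the disputed edges within $D$ contain no cycle.*

*(I) Suppose (a) and (b) hold, and let $\mathcal M,\tilde{\mathcal M}$ be ANMs on $G,\tilde G$ with the same law. Suppose $\mathcal M$ is regular at each node of $D$ that lies on a disputed edge. If a query is supported in $\mathcal M$ at every node of $D$, then $\mathbf v^t_A=\tilde{\mathbf v}^t_A$.*

*(II) Let $A=[d]\setminus\{j\}$. If (a) or (b) fails, some Gaussian pair on $(G,\tilde G)$ has $\mathbf v^t\neq\tilde{\mathbf v}^t$ for Lebesgue-almost every $(\mathbf v,t)$.*

#### Residuals and blocks

The first lemma is the constant-shift step of Han et al., with medians in place of means.

**Lemma 1.** *Suppose $X=f(\mathbf Z)+U=\tilde f(\mathbf Z)+\tilde U$, where each of $U,\tilde U$ is independent of $\mathbf Z$, and $f,\tilde f$ are continuous on $\operatorname{supp}\mathbf Z$. Then $f-\tilde f=\operatorname{med}\tilde U-\operatorname{med}U$ on $\operatorname{supp}\mathbf Z$, where $\operatorname{med}$ is the smallest median.*

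*Proof.* For almost every $\mathbf z$, the smallest conditional median of $X$ equals both $f(\mathbf z)+\operatorname{med}U$ and $\tilde f(\mathbf z)+\operatorname{med}\tilde U$. Such points are dense in the support. ∎

Call $(i\mid W)$ *additive* if $V_i-f(\mathbf V_W)$ is independent of $\mathbf V_W$ for some $f$ continuous on $S_W$. Fix $\mathbf v\in\operatorname{supp}P$. A point $\mathbf v^*\in\mathbb R^d$ *preserves* an additive $(i\mid W)$ if
$$\mathbf v^*_W\in S_W\qquad\text{and}\qquad v^*_i-f(\mathbf v^*_W)=v_i-f(\mathbf v_W).$$
By Lemma 1, this does not depend on the choice of $f$.

The connected components of $\Delta(G,\tilde G)$, including single nodes, are called *blocks*.

**Lemma 2.** *Let $G,\tilde G$ be Markov equivalent and let $K$ be a block.*

*(i) A node outside $K$ that is a parent of some node of $K$ is a parent of every node of $K$ in both graphs. Call such nodes the outside parents of $K$. The blocks can be ordered so that each comes after its outside parents.*

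*(ii) Suppose the disputed edges in $K$ form a tree and $|K|\ge2$. Then this tree has a leaf $a$, with neighbor $b$, such that after possibly exchanging $G$ and $\tilde G$,*
$$\mathrm{pa}_G(a)=W,\qquad\mathrm{pa}_G(b)=W\cup\{a\},\qquad\mathrm{pa}_{\tilde G}(a)=W\cup\{b\}.$$

*Proof.* We use the following propagation rule.

> If $u\to x$ in both graphs, $xy$ is disputed, and no disputed edge joins $u$ to $y$, then $u\to y$ in both graphs.

To see this, note that $u\to x\leftarrow y$ occurs in exactly one graph. It is therefore not a v-structure, so $u$ and $y$ are adjacent. In the graph with $x\to y$, acyclicity gives $u\to y$, and this edge is undisputed.

(i) Propagate along the disputed edges of $K$. If the blocks formed a directed cycle, we could choose in each an outside parent of the next. These nodes would form a directed cycle in $G$.

(ii) Let $a$ be the last leaf in a topological order of $G$. Then no other leaf is a child of $a$ in both graphs. This property is symmetric in $G$ and $\tilde G$, so we may assume $a\to b$ in $G$. Put $W=\mathrm{pa}_G(a)$. Since $ab$ is the only disputed edge at $a$, we have $\mathrm{pa}_{\tilde G}(a)=W\cup\{b\}$.

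If $u\in W$, then $u\to a\leftarrow b$ occurs only in $\tilde G$. So $u$ is adjacent to $b$, and acyclicity gives $u\to b$ in $G$.

Conversely, let $u\ne a$ be a $G$-parent of $b$. Then $u\to b\leftarrow a$ occurs only in $G$, so $u$ is adjacent to $a$, by an undisputed edge. Suppose $a\to u$. In $\tilde G$, the path $b\to a\to u$ forces $b\to u$, so $bu$ is disputed. Follow the tree from $u$ away from $b$ to a leaf $a'$, possibly $u$ itself. This path avoids $a$ and $b$, so propagation gives $a\to a'$ in both graphs. That contradicts the choice of $a$. Hence $u\in W$. ∎

#### Three additive conditionals force the fourth

**Lemma 3.** *Suppose $(a\mid W)$, $(b\mid W\cup\{a\})$ and $(a\mid W\cup\{b\})$ are additive, with representations*
$$V_a=\alpha(\mathbf V_W)+L,\qquad V_b=f(\mathbf V_W,V_a)+N,\qquad V_a=g(\mathbf V_W,V_b)+M.$$
*Assume that $S_W$ is connected, $I=\operatorname{supp}L$ is an interval, $N$ has a density $q$, and $V_a$ satisfies (R3).*

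*Then $(b\mid W)$ is additive. Moreover, a point preserves $(a\mid W)$ and $(b\mid W\cup\{a\})$ if and only if it preserves $(b\mid W)$ and $(a\mid W\cup\{b\})$.*

*Proof.* By Tietze's theorem, take $\alpha,f,g$ continuous on their whole Euclidean spaces. The variables $\mathbf V_W,L,N$ are mutually independent. For a fixed $w$, define
$$F_w(\ell)=f(w,\alpha(w)+\ell),\qquad Z_w=F_w(L)+N,\qquad\Gamma_w=g(w,Z_w)-\alpha(w).$$

*Step 1: the law of $\Gamma_w$ is the same for all $w\in S_W$.* Given $\mathbf V_W=w$, the pair $(V_b,M)$ has the law of $(Z_w,L-\Gamma_w)$. Thus, for almost every $w$,
$$L-\Gamma_w\ \text{ is independent of }Z_w\text{ and has the law of }M.\tag{2}$$
The law of the pair is weakly continuous in $w$, and (2) passes to weak limits. So (2) holds for every $w\in S_W$.

Since $\Gamma_w$ is a function of $Z_w$, the characteristic functions satisfy $\varphi_L=\varphi_{\Gamma_w}\varphi_M$. Also $\varphi_{V_a}=\varphi_{g(\mathbf V_W,V_b)}\varphi_M$, so (R3) shows that $\varphi_M\ne0$ on a dense set. On that set $\varphi_{\Gamma_w}=\varphi_L/\varphi_M$, which determines $\varphi_{\Gamma_w}$ by continuity.

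*Step 2: a distance that does not depend on $w$.* Let $\psi$ be bounded and Borel, and put $\bar\psi(x)=\mathbb E\,\psi(x+M)$. By (2), $\mathbb E[\psi(L)\mid Z_w]=\bar\psi(\Gamma_w)$. Computing the total variation of the signed measure $B\mapsto\mathbb E[\psi(L)\mathbf 1\{Z_w\in B\}]$ in two ways gives
$$\int\Big|\mathbb E\big[\psi(L)\,q(z-F_w(L))\big]\Big|\,dz=\mathbb E\,|\bar\psi(\Gamma_w)|.\tag{3}$$
By Step 1, the right side does not depend on $w\in S_W$.

Fix $\ell_1,\ell_2\in I$. Take
$$\psi=\frac{\mathbf 1_{B_1}}{\Pr(L\in B_1)}-\frac{\mathbf 1_{B_2}}{\Pr(L\in B_2)},$$
where $B_r$ is an open interval shrinking to $\ell_r$. Translation is continuous in $L^1(\mathbb R)$ and $F_w$ is continuous. So the left side of (3) tends to
$$h\big(F_w(\ell_1)-F_w(\ell_2)\big),\qquad\text{where }h(x)=\int|q(z)-q(z-x)|\,dz.\tag{4}$$
Hence (4) does not depend on $w\in S_W$.

The function $h$ is even and continuous, and tends to $2$ at infinity. It vanishes only at $0$, because a probability density cannot be periodic. Consequently $h(x_n)\to0$ if and only if $x_n\to0$.

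*Step 3: $F_w$ depends on $w$ only through a shift.* Fix $w_0\in S_W$ and write $F=F_{w_0}$. For $w\in S_W$, Step 2 shows that $\phi(F(\ell))=F_w(\ell)$ defines a map on the interval $J=F(I)$, and that
$$h(\phi(x)-\phi(x'))=h(x-x')\qquad(x,x'\in J).$$
Suppose $J$ is not a single point. The map $\phi$ is continuous and injective, hence strictly monotone. Choose $\sigma\in\{\pm1\}$ so that $\sigma\phi$ is increasing.

For small $\eta>0$, let $\delta$ be the least positive solution of $h(\delta)=\eta$. If $x,x+\delta\in J$, the function $r(s)=\sigma\phi(x+s)-\sigma\phi(x)$ increases continuously from $0$ on $[0,\delta]$, and $h(r(s))=h(s)$. Thus $h<\eta$ on $[0,r(\delta))$ and $h(r(\delta))=\eta$. It follows that $r(\delta)=\delta$.

Since $\delta\to0$ as $\eta\to0$, the continuous function $\sigma\phi(x)-x$ has arbitrarily small periods on $J$. It is therefore constant. For $\ell_1,\ell_2\in I$ with $F(\ell_1)\ne F(\ell_2)$, we obtain
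$$\sigma=\frac{F_w(\ell_1)-F_w(\ell_2)}{F(\ell_1)-F(\ell_2)}.$$
This is a continuous function of $w$ with values $\pm1$, and it equals $1$ at $w_0$. As $S_W$ is connected, $\sigma=1$ throughout.

Fix $\ell_0\in I$ and put $\beta(w)=F_w(\ell_0)-F(\ell_0)$. We have shown that
$$F_w(\ell)=F(\ell)+\beta(w)\qquad(w\in S_W,\ \ell\in I).\tag{5}$$
If $J$ is a single point, every $F_w$ is constant on $I$, and (5) holds as well. Therefore
$$V_b=\beta(\mathbf V_W)+L',\qquad L'=F(L)+N.$$
Since $L'$ is independent of $\mathbf V_W$, the conditional $(b\mid W)$ is additive.

*Step 4: the residuals are related by a fixed bijection.* Put $\gamma_w(z)=g(w,\beta(w)+z)-\alpha(w)$. By (2) and (5), for every $w\in S_W$ the variable $L-\gamma_w(L')$ is independent of $L'$ and has the law of $M$. Lemma 1 gives $\gamma_w=\gamma_{w_0}$ on $\operatorname{supp}L'$.

For a point $(w,x_a,x_b)$, define the residuals
$$\ell=x_a-\alpha(w),\quad n=x_b-f(w,x_a),\quad\ell'=x_b-\beta(w),\quad m=x_a-g(w,x_b).$$
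The maps sending the point to $(w,\ell,n)$ and to $(w,\ell',m)$ are homeomorphisms. They carry $\mathbf V_{W\cup\{a,b\}}$ to the independent triples $(\mathbf V_W,L,N)$ and $(\mathbf V_W,L',M)$. So they carry $S_{W\cup\{a,b\}}$ onto the respective products of supports. On $S_{W\cup\{a,b\}}$ we have
$$\ell'=F(\ell)+n,\qquad m=\ell-\gamma_{w_0}(\ell').\tag{6}$$
These equations define a bijection $(\ell,n)\mapsto(\ell',m)$ of $\mathbb R^2$ that does not involve $w$.

The factual point lies in $S_{W\cup\{a,b\}}$. If $\mathbf v^*$ preserves either pair of conditionals, the product description shows that $\mathbf v^*_{W\cup\{a,b\}}$ lies there too. Then (6) applies to both points, so $\mathbf v^*$ preserves the other pair. ∎

#### Sufficiency

*Proof of Theorem 1(I).* Each endpoint of a disputed edge is a parent of the other in one of the graphs. Together with (a), this shows that $A$ is a union of blocks.

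A directed path from $j$ to a node of $A$, in either graph, stays in $A\cup\{j\}$. Each time it enters a new block, Lemma 2(i) shows that the entire block descends from $j$ in both graphs. Hence $D$ is a union of blocks, and it is also the set of $\tilde G$-descendants of $j$ in $A$.

By (1) and the support hypothesis, $\mathbf v^t$ preserves $(i\mid\mathrm{pa}_G(i))$ for every $i\in D$. We show that it also preserves $(i\mid\mathrm{pa}_{\tilde G}(i))$. For a block with one node, the two parent sets coincide. So fix a block $K\subseteq D$ with $|K|\ge2$ and outside parents $Q$.

*Regularity within the block.* The first node of $K$ in $G$ has parent set $Q$, so $S_Q$ is connected by (R2). No node of $Q$ descends from $K$, so $\mathbf V_Q$ is independent of $\mathbf U_K$. By (R1), $(\mathbf V_Q,\mathbf U_K)$ has connected support.

Extending the $f_i$ continuously off their supports, we can write $\mathbf V_{Q\cup K}$ as a continuous function of $(\mathbf V_Q,\mathbf U_K)$. Hence every continuous function of $\mathbf V_{Q\cup K}$ has connected support. Also, $\mathbf V_K$ has a conditional density given $\mathbf V_Q$, namely the product of the shifted noise densities. Thus the support and density hypotheses of Lemma 3, as well as (R3), hold whenever $Q\subseteq W\subseteq Q\cup K$ and $a,b\in K\setminus W$.

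*Claim.* Let $H,H'$ be Markov equivalent DAGs, and let $K'\subseteq K$ be a component of $\Delta(H,H')$ that is a tree. Suppose that, for each $i\in K'$, both parent sets of $i$ lie between $Q$ and $Q\cup K$ and give additive conditionals. Then a point preserves all $(i\mid\mathrm{pa}_H(i))$ with $i\in K'$ if and only if it preserves all $(i\mid\mathrm{pa}_{H'}(i))$ with $i\in K'$.

We induct on $|K'|$. The case of one node is immediate. Otherwise take $a,b,W$ from Lemma 2(ii), exchanging $H$ and $H'$ if necessary. The edge $a\to b$ is covered in $H$, meaning that $\mathrm{pa}_H(b)=\mathrm{pa}_H(a)\cup\{a\}$. Reversing a covered edge gives a Markov equivalent DAG (Chickering, 1995), which we call $H''$. The only parent sets that change are
$$\mathrm{pa}_{H''}(b)=W,\qquad\mathrm{pa}_{H''}(a)=W\cup\{b\}=\mathrm{pa}_{H'}(a).$$
By Lemma 3, the conditionals of $H''$ on $K'$ are additive, and preserving them is equivalent to preserving those of $H$. The graphs $H''$ and $H'$ agree at $a$, and $K'\setminus\{a\}$ is a tree component of $\Delta(H'',H')$. The induction hypothesis completes the proof of the claim.

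By (b), the claim applies to $G,\tilde G,K$. So $\mathbf v^t$ satisfies the equations (1) of $\tilde{\mathcal M}$ at every node of $D$. Both models set node $j$ to $t$, and both leave the nodes of $A\setminus D$ at their factual values. Induction along a topological order of $\tilde G$ gives $\tilde{\mathbf v}^t_A=\mathbf v^t_A$. ∎

#### Necessity

*Proof of Theorem 1(II).* Start from a linear model on $G$ with standard Gaussian noises. We say *generic* for all choices of edge coefficients outside a Lebesgue-null set. A real-analytic function that is not identically zero is generically nonzero. Generic coefficients give a faithful law (Spirtes et al., 2000; rescaling the variables reduces arbitrary noise variances to unit ones). Regression on the $\tilde G$-parents gives a linear Gaussian model on $\tilde G$ with the same law.

Suppose (a) fails. After exchanging the graphs if necessary, $j\to i$ in $G$ and $i\to j$ in $\tilde G$. Then $\tilde v^t_i=v_i$, while $v^t_i-v_i$ is $t-v_j$ times the total effect of $j$ on $i$. That effect is a nonzero polynomial in the coefficients, so a generic choice works.

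Now suppose (a) holds and (b) fails. Let $K\subseteq D$ be a block containing a cycle, so that it has at least $|K|$ disputed edges. Its set $Q$ of outside parents contains a node $z$ that is $j$ or a descendant of $j$. Let $\lambda$ be the total effect of $j$ on $z$, with $\lambda=1$ if $z=j$. Generically $\lambda\ne0$.

*Step 1: a curve with constant noise variances.* Let $B$ be the matrix of edge coefficients within $K$, with $B_{ba}$ on the edge $a\to b$. The equations of $K$ read
$$\mathbf V_K=C\mathbf V_Q+\Lambda\mathbf U_K,\qquad\Lambda=(I-B)^{-1},$$
for a matrix $C$. Here and below, $I$ is the identity matrix. The induced graphs $G[K]$ and $\tilde G[K]$ are Markov equivalent. Regression in $\tilde G[K]$ therefore gives
$$\Sigma:=\Lambda\Lambda^\top=\tilde\Lambda\tilde\Lambda^\top,\qquad\tilde\Lambda=(I-\tilde B)^{-1}\operatorname{diag}(\tilde\sigma_i),$$
where $\tilde B$ is supported on the edges of $\tilde G[K]$. Consider the real-analytic maps
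$$\rho(B)=(\log\tilde\sigma_i)_{i\in K},\qquad\Psi(B)=\tilde\Lambda^{-1}\Lambda.$$
Since $\det\Sigma=1$, the coordinates of $\rho$ sum to zero. So $\operatorname{rank}d\rho\le|K|-1$ everywhere.

Near $B=0$, up to errors $O(\|B\|^2)$, we have $\Sigma=I+B+B^\top$ and $\tilde\sigma_i=1$, and $\tilde B_{ba}=B_{ba}+B_{ab}$ for each edge $a\to b$ of $\tilde G[K]$. Hence
$$\Psi(B)=I+\sum_{\substack{a\to b\text{ in }G[K]\\ ab\text{ disputed}}}B_{ba}\,(e_be_a^\top-e_ae_b^\top)+O(\|B\|^2).$$
So $\operatorname{rank}d\Psi\ge|K|$ at $B=0$, and therefore generically.

Choose generic coefficients such that the law is faithful, $\lambda\ne0$, $\operatorname{rank}d\Psi\ge|K|$, and $d\rho$ has its maximal rank. Then some vector lies in $\ker d\rho$ but not in $\ker d\Psi$. The analytic constant rank theorem gives an analytic curve $B(s)$, with $B(0)=B$, that is tangent to this vector and along which $\rho$ is constant.

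Write a dot for the derivative at $s=0$. Differentiating $\Lambda=\tilde\Lambda\Psi$ gives
$$\Xi:=\dot\Lambda\Lambda^{-1}-\dot{\tilde\Lambda}\tilde\Lambda^{-1}=\tilde\Lambda\dot\Psi\Lambda^{-1}\neq0.\tag{7}$$

*Step 2: the two models.* Keep the two linear models outside $K$. Within $K$, keep $C$ fixed, put $s=\varepsilon\sin V_z$ for a small $\varepsilon>0$, and use respectively
$$\mathbf V_K=C\mathbf V_Q+B(s)(\mathbf V_K-C\mathbf V_Q)+\mathbf U_K,$$
$$\mathbf V_K=C\mathbf V_Q+\tilde B(s)(\mathbf V_K-C\mathbf V_Q)+\tilde{\mathbf U}_K,\qquad\tilde U_i\sim\mathcal N(0,\tilde\sigma_i^2).$$
These are ANMs on $G$ and $\tilde G$, because every node of $Q$ is a parent of all of $K$ and the $\tilde\sigma_i$ do not depend on $s$.

In both models, the conditional densities of the nodes of $K$ multiply to the $\mathcal N(C\mathbf v_Q,\Sigma(s))$ density. The corresponding products agree on every other block too. So the models have the same density $p_\varepsilon$. Their coefficients are bounded, so $\|\mathbf V\|$ is at most a constant times $\|\mathbf U\|$. Thus $\mathbf V$ has exponential moments, and both models are regular.

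As $\varepsilon\to0$, $p_\varepsilon\to p_0$ pointwise, and hence in $L^1$ by Scheffé's lemma. Suppose one conditional independence holds along a sequence $\varepsilon\to0$. Along a subsequence all marginal densities converge almost everywhere, so the factorization expressing that independence holds for $p_0$. There are finitely many independence statements, and $p_0$ is faithful. Hence $p_\varepsilon$ is faithful for small $\varepsilon$, and we have a Gaussian pair.

*Step 3: the counterfactuals differ.* By (a), $\{j\}$ is a block. On any block $K'$ other than $\{j\}$ and $K$, with outside parents $Q'$, both models make the same linear update
$$\mathbf v^t_{K'}=\mathbf v_{K'}+C_{K'}(\mathbf v^t_{Q'}-\mathbf v_{Q'}).$$
Following the order of the blocks, we get $\mathbf v^t_Q=\tilde{\mathbf v}^t_Q$ and $v^t_z=v_z+\lambda(t-v_j)$. With $s=\varepsilon\sin v_z$ and $s'=\varepsilon\sin v^t_z$,
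$$\mathbf v^t_K-\tilde{\mathbf v}^t_K=\big[\Lambda(s')\Lambda(s)^{-1}-\tilde\Lambda(s')\tilde\Lambda(s)^{-1}\big](\mathbf v_K-C\mathbf v_Q).\tag{8}$$
At $v_z=0$ and $t=v_j$, the derivative of (8) in $t$ is $\varepsilon\lambda\,\Xi\,(\mathbf v_K-C\mathbf v_Q)$. By (7), this is nonzero for some $\mathbf v_K$. Since (8) is real-analytic in $(\mathbf v,t)$, it is nonzero almost everywhere. ∎

### A.2 Proof of Theorem 2

**Theorem 2 (Triangle criterion).** *Let $\mathcal C$ be a CPDAG, and let (a′) and (b′) be as in Section 4.1.*

*(I) Suppose (a′) and (b′) hold. Let $\mathcal M,\tilde{\mathcal M}$ be ANMs with the same law and with graphs in the class of $\mathcal C$. Suppose $\mathcal M$ is regular at each node of $D_{\mathcal C}$ that lies on an undirected edge. Then $y^t=\tilde y^t$ for every query supported in $\mathcal M$ at all nodes of $D_{\mathcal C}$.*

*(II) If (a′) or (b′) fails, some Gaussian pair with graphs in the class has $y^t\ne\tilde y^t$ for almost every query.*

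*Proof.* We use the following facts from Andersson et al. (1997).

- A CPDAG has no semi-directed cycle containing a directed edge.
- Its *chain components*, the connected components of its undirected edges, are chordal.
- A node with a directed edge into a chain component has directed edges to all of that component.
- The DAGs in the class are obtained by orienting each chain component, independently, without directed cycles or v-structures.

The first and third facts have a useful consequence. If a semi-directed path leaves a chain component, its last node in that component has a path of directed edges to every node of the component where it ends.

We also use maximum cardinality search, which always visits next a vertex with the most visited neighbors. In a chordal graph, orienting edges in the order of the visits creates no v-structure (Tarjan & Yannakakis, 1984). The search can start with any clique, in any order. In a connected graph, every other vertex then descends from the first.

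*(I)* The set $A=A_{\mathcal C}$ satisfies the parent condition of Theorem 1, and $D\subseteq D_{\mathcal C}$. Every disputed edge is undirected in $\mathcal C$, so (a′) gives (a). By chordality, the vertices of any undirected cycle contain an undirected triangle, so (b′) gives (b). Apply Theorem 1(I).

*(II), when (a′) fails.* Let $\tau$ be the chain component of $j$. Some node of $\tau$ has a semi-directed path to $k$ that avoids $j$. Its last node $o$ in $\tau$ is different from $j$, and either equals $k$ or has a path of directed edges to $k$.

Take a shortest undirected path from $j$ to $o$. It has no chord. Choose $G$ with $j$ first in $\tau$, and $\tilde G$ with $o$ first. Since no v-structure may arise, the path is directed from $j$ to $o$ in $G$, and from $o$ to $j$ in $\tilde G$.

Put coefficient $1$ on the path $j\to\dots\to o\to\dots\to k$ of $G$, and $0$ on all other edges. The total effect of $j$ on $k$ is $1$. The law is a Markov chain along this path, so the regression model on $\tilde G$ uses only the edges of the path, oriented away from $o$. Its total effect is $0$.

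The difference of the two total effects is analytic in the coefficients of $G$, so it is generically nonzero. A generic choice is also faithful, and $y^t-\tilde y^t$ is this difference times $t-v_j$.

*(II), when (a′) holds and (b′) fails.* Let $K\subseteq D_{\mathcal C}$ be an undirected triangle in a chain component $\tau$, and label its nodes $1,2,3$. On a semi-directed path from $j$ to $K$, all nodes after $j$ lie in $A_{\mathcal C}$. By (a′), its first edge is directed. Hence $j\notin\tau$, and $j$ has a path of directed edges to every node of $\tau$.

Choose $G$ by starting the search of $\tau$ with $1,2,3$. Obtain $\tilde G$ by reversing the three edges of $K$. It also belongs to the class, and $K$ is the only block with more than one node. Some node of $\tau$ equals $k$ or has a directed path to $k$. So, in $G$, node $1$ equals $k$ or is an ancestor of $k$.

Apply Steps 1–3 in the proof of Theorem 1(II) to $K$. The two models now have identical linear equations outside $K$. Therefore
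$$y^t-\tilde y^t=c^\top(\mathbf v^t_K-\tilde{\mathbf v}^t_K).$$
Here $c_i$ is the sum of the coefficient products over the directed paths from $i$ to $k$ that contain no other node of $K$, including the trivial path if $i=k$. The vector $c$ is a nonzero polynomial in the coefficients and does not involve $B$. By Step 3, it suffices to arrange that $c^\top\Xi\ne0$.

Both $\Lambda(s)$ and $\tilde\Lambda(s)$ are triangular, in their respective orders, with constant diagonals. So $\Xi$ has zero diagonal. Differentiating $\Lambda\Lambda^\top=\tilde\Lambda\tilde\Lambda^\top$ shows that $\Omega=\Xi\Sigma$ is skew-symmetric, and $\Omega\neq0$ by (7). Put $\Theta=\Sigma^{-1}$. The vanishing diagonal of $\Xi=\Omega\Theta$ says that
$$\Omega_{23}\Theta_{23}=\Omega_{31}\Theta_{13}=\Omega_{12}\Theta_{12}.$$
The kernel of $\Omega$ is spanned by $(\Omega_{23},\Omega_{31},\Omega_{12})$. Thus $c^\top\Xi=0$ would imply
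$$c_1\Theta_{23}=c_2\Theta_{13}=c_3\Theta_{12}.\tag{9}$$
But
$$(\Theta_{23},\Theta_{13},\Theta_{12})=(-B_{32},\,-B_{31},\,B_{31}B_{32}-B_{21})$$
ranges over all of $\mathbb R^3$ while $c$ stays fixed. So (9) fails for generic coefficients. We include this among the generic conditions chosen in Step 1. ∎

### A.3 Proof of Theorem 3

*Proof.* For the upper bound, take two ANMs with the same law of full support and a common topological order. They are models on the same complete DAG, so Theorem 1(I) gives the same outcome. There are $d!$ orders.

For the lower bound, let $T\sim\mathcal N(0,1)$. For $l=1,\dots,2m$, let $R_l(t)$ be the identity of $\mathbb R^2$ if $l$ is odd, and the rotation through angle $t$ if $l$ is even. Define a law for the layers $\mathbf X^{(l)}\in\mathbb R^2$ by
$$\mathbf X^{(l)}=R_l(T)\,\mathbf Z+\boldsymbol\epsilon_l,\tag{10}$$
where $\mathbf Z$ and the $\boldsymbol\epsilon_l$ are standard Gaussian vectors, independent of each other and of $T$.

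Given $T$, the vectors $R_l(T)^{-1}\mathbf X^{(l)}$ are observations of $\mathbf Z$ with independent standard Gaussian errors. Gaussian conditioning shows that the same law is generated by
$$\mathbf X^{(l)}=\frac1l\,R_l(T)\sum_{r<l}R_r(T)^{-1}\mathbf X^{(r)}+\mathbf U^{(l)},\qquad\mathbf U^{(l)}\sim\mathcal N\big(0,(1+\tfrac1l)I\big).$$
This is a fully observed ANM on $T$ and $4m$ scalar variables. Write its solution as $\mathbf X=\Lambda(T)\mathbf U$.

The matrix $\Lambda(t)$ is block lower triangular. Its diagonal blocks are identities, and its $(l,l-1)$ block is $R_l(t)R_{l-1}(t)^{-1}/l$. Thus $\Xi=\Lambda'(0)\Lambda(0)^{-1}$ is strictly block lower triangular, with $(l,l-1)$ block
$$\pm\frac1l\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Draw an arrow $a\to b$ whenever $\Xi_{ba}\neq0$. In this digraph, the longest path ending at a variable in layer $l$ has exactly $l-1$ arrows.

Let $\mathfrak S$ be the group of permutation matrices on the $4m$ variables that preserve both the parity of the layer and the coordinate within it. It has $(m!)^4$ elements. By (10), each $\pi\in\mathfrak S$ preserves the law of $\mathbf X$ given $T$. Relabeling the ANM by $\pi$ therefore gives another ANM with the same law, in which $\Lambda(t)$ becomes $\pi\Lambda(t)\pi^{-1}$.

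If $\pi\in\mathfrak S$ commutes with $\Xi$, it is an automorphism of the digraph. It then preserves longest path lengths, and hence layers. Since it also preserves coordinates, it is the identity. So the matrices $\pi\Xi\pi^{-1}$ are pairwise distinct. Choose $c$ outside finitely many proper subspaces, so that the rows $c^\top\pi\Xi\pi^{-1}$ are pairwise distinct too.

Add the same equation $Y=c^\top\mathbf X+U_Y$, with standard Gaussian $U_Y$, to every model. Let the remaining $d-2-4m$ variables be isolated standard Gaussians. All the models have the same law, and $T$ is a root in each. Model $\pi$ predicts
$$y^t_\pi=y+c^\top\big[\pi\Lambda(t)\Lambda(v_j)^{-1}\pi^{-1}-I\big]\mathbf x.$$
Its derivative in $t$ at $t=v_j=0$ is $c^\top\pi\Xi\pi^{-1}\mathbf x$. The predictions are therefore distinct real-analytic functions of the query, and they take pairwise distinct values almost everywhere. ∎

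## Appendix B Related Works

**Counterfactuals with a fixed structure.** Han et al. (2026) is our starting point. Their argument, like those of Nasr-Esfahany et al. (2023), Chen & Du (2025) and Tan et al. (2026), matches the noises of two models one coordinate at a time. In Theorem 1 the models may have no causal order in common, and the bijection (6) mixes coordinates.

Vector-valued noise is known to cause counterfactual ambiguity through measure-preserving transformations (Nasr-Esfahany & Kiciman, 2023; Braun et al., 2026). Our counterexamples use that principle. What they add is that both models remain ANMs with independent scalar noises on prescribed graphs, which is the constraint that makes a cycle necessary.

**Identification from equivalence classes.** Maathuis et al. (2009) and Perković (2020) treat interventional quantities. The necessity of (a′) is in substance Perković's result, and we include a proof to obtain a faithful pair. Park & Lee (2026) give a complete algorithm for probabilities of counterfactual events over an equivalence class, with finite domains, latent confounding and unrestricted mechanisms. Our question concerns the value of an individual's continuous outcome under additive noise.

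**Equivalence of additive noise models.** Hoyer et al. (2009), Zhang & Hyvärinen (2009) and Peters et al. (2014) give conditions under which the graph of a smooth ANM is identifiable. Our results also cover laws that escape these conditions.

The closest work in method is Rothenhäusler et al. (2018). They assume Gaussian noise and mechanisms that are sums of smooth univariate functions. They show that equivalent models differ by a constant orthogonal transformation of the standardized noise and, under faithfulness, are joined by covered reversals of linear edges. Section 4.2 shows that the transformation need not be constant once mechanisms contain interactions. Lemmas 2 and 3 recover a constant, possibly nonlinear, transformation on every disputed tree, for arbitrary continuous mechanisms and regular noise.
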